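\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CP}{\mathbb{CP}^2}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Exp}{\operatorname{Exp}}
\begin{document}

\begin{center}
\textbf{\large Global Consensus on Riemannian Manifolds Depends on the Smooth Structure}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract} Distributed optimization on a Riemannian manifold enforces agreement by descending a sum of squared distances between neighbouring nodes. This potential can have local minima at which the nodes disagree. If the manifold is closed and not simply connected, such minima occur on some network for every metric. We ask whether a suitable metric removes them in the simply connected case, and we show that topology does not determine the answer. There are infinitely many pairs of homeomorphic closed simply connected four-manifolds with the following property. The first has a metric for which every local minimum, on every connected network, is a consensus. On the second, every metric, and every pair potential asymptotic to a squared distance, traps some network away from consensus. The proof shows that the absence of traps forces the least-area spheres to be embedded and to intersect sparsely. Seiberg--Witten theory excludes this on algebraic surfaces of positive signature with $b^+\ge2$.\\

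\noindent\textbf{Key words} Riemannian Consensus, Distributed Optimization, Spurious Local Minima, Minimal Spheres, Four-Manifolds.

\section{Introduction}

Many estimation and learning tasks ask the nodes of a network to minimize a sum of privately held functions over a manifold $\M$. Shah \cite{shah} poses this problem as
\begin{equation}\label{prob}
\begin{aligned}
\text{minimize}&\qquad \frac1n\sum_{i=1}^n f^i(x^i),\qquad x^i\in\M,\\
\text{subject to}&\qquad \varphi(\x):=\sum_{\{i,j\}\in\mathcal E}q_{ij}\,d^2(x^i,x^j)=0,
\end{aligned}
\end{equation}
and enforces the constraint by gradient steps on a sum of squared distances. The first of the two difficulties singled out there is that this potential may have local minima outside the consensus set. The analysis in \cite{shah} avoids them by keeping all nodes in one convex set.

The feasible set of (\ref{prob}) is the same for every Riemannian metric. A designer may therefore change the metric, or replace $d^2$ by a chordal or reshaped potential. This raises a basic question. On which closed manifolds can the spurious minima be removed, for all networks at once? Simple connectivity is necessary \cite{mark}. Among spheres and Stiefel manifolds it is also sufficient \cite{mtg,mb}.\\

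\textit{Overview of the present work}: We prove that simple connectivity is not sufficient, and that no topological condition characterizes these manifolds.\\

(i) Every connected sum $a\CP\#\,b\overline{\CP}$ has a smooth metric for which every local minimum of $\varphi$, on every connected network, is a consensus (Theorem \ref{positive}).\\

(ii) On a closed simply connected symplectic four-manifold with $b^+>b^-$ and $b^+\ge2$, every metric has a stable set of non-consensus minima on some network. The same holds for every chordal potential and every smooth nondegenerate pair potential (Theorem \ref{main}).\\

Infinitely many algebraic surfaces in (ii) are homeomorphic to manifolds in (i).

The reason for (ii) is the following. A fine grid of nodes can wrap around a sphere of least area. It can unwrap without climbing only by sliding along the M\"obius group until all the area sits in one cell. Extra links block this sliding when the spheres have branch points, double points or tangencies, or form a cycle that cannot shrink. So the absence of traps forces a sparse system of embedded spheres spanning the homology (Theorem \ref{structure}). Whether such a system exists depends on the smooth structure. We do not obtain a full classification in dimension four; for example, our results do not decide the K3 surface.\\

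\textit{Relevant Literature}: Consensus by descent on a disagreement potential is developed in \cite{ss,tav}. Recent intrinsic optimization methods such as \cite{sah,nu} also work on convex domains. Reshaped potentials give almost global consensus on $SO(3)$, but they depend on the network \cite{so3}. The closest work is that of Markdahl \cite{mark2,mark}, who builds spurious minima on long cycles from noncontractible loops and from locally shortest closed geodesics. His simply connected counterexample is a peanut-shaped sphere, so it is cured by a change of metric. We know of no earlier simply connected manifold on which every metric fails.

Several ideas are borrowed. Summing second variations over vector fields goes back to Lawson and Simons \cite{ls}; see also \cite{hw,er}, and \cite{mtg,mb} for consensus. The passage from a continuum local minimum to a discrete one follows the method of Kohn and Sternberg \cite{ks}. Lemma \ref{scaling} is a form of the scaling argument by which quartic terms stabilize solitons \cite{der}. The condition on pairs of planes in Lemma \ref{basis} is Morgan's \cite{morgan}.

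Section 2 collects definitions and the published results that we use. Section 3 explains what the local minima mean for the algorithm. Section 4 proves the obstruction, and Section 5 treats the two families of examples. Two longer proofs are in the appendices.\\

\textit{Some Notation}: Boldface denotes tuples, as in $\x=(x^1,\dots,x^n)\in\M^n$. We identify $S^2$ with $\C\cup\{\infty\}$. The letters $c,C$ denote positive constants that may change from line to line. For a vector field $V$ and a tensor $g$, we write $Vg$ for the Lie derivative. Inequalities between symmetric tensors are inequalities of quadratic forms.

\section{Additional Background}

Throughout, $\M$ is a closed connected smooth manifold, $g$ is a smooth metric and $d$ is its distance.

\subsection{Basic Definitions}

\textbf{(i) Networks :} A network is a finite connected undirected graph with edge set $\mathcal E$ and weights $q_{ij}>0$. Scaling the weights and adding self-loops makes the weight matrix doubly stochastic without changing any local minimum.\\

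\noindent\textbf{(ii) Couplings :} A coupling is a continuous symmetric function $\psi:\M\times\M\to[0,\infty)$ that vanishes exactly on the diagonal and satisfies $\psi/d^2\to1$ uniformly as $d\to0$, for some smooth metric $g$. Examples are $d^2$, the squared chordal distance of any embedding, and any smooth such function with nondegenerate Hessian normal to the diagonal. The potential of a network is
$$\varphi(\x)=\sum_{\{i,j\}\in\mathcal E}q_{ij}\,\psi(x^i,x^j).$$

\noindent\textbf{(iii) Pits :} Let $h$ be continuous on a locally compact metric space. A \emph{pit} of $h$ is a nonempty compact set $Z$ on which $h$ is constant, such that $h>h(Z)$ at all other points of some neighbourhood of $Z$. A pit exists if and only if
\begin{equation}\label{pit}
\min_{\overline U}h<\min_{\partial U}h
\end{equation}
for some nonempty relatively compact open set $U$, where $\min\emptyset=\infty$. If some set $\{h\le t\}$ is nonempty and compact, the global minimizers form a pit.\\

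\noindent\textbf{(iv) Traps and Benign Couplings :} A \emph{trap} is a pit of $\varphi$ on which $\varphi>0$. A coupling is \emph{benign} if on every network every local minimum of $\varphi$ is a consensus. A benign coupling has no traps.

\subsection{Spheres of Least Area}

Let $\M$ be simply connected, four-dimensional and isometrically embedded in a Euclidean space. Then $\pi_2(\M)=H_2(\M;\Z)$ is free abelian. For $u\in W^{1,2}(S^2,\M)$ put $E(u)=\frac12\int|du|^2$. Smooth maps are dense \cite{schu}, so integration of closed two-forms assigns to $u$ a class $[u]\in H_2(\M;\Z)$. This class is locally constant in the strong topology, and $\|[u]\|\le CE(u)$.

Let $A(\alpha)$ be the infimum of $E$ in the class $\alpha$. It is also the infimum of the area of Lipschitz maps in that class \cite{morrey}. The function $A$ is even, subadditive and positive away from $0$, and its sublevel sets are finite. Call $\alpha\ne0$ \emph{prime} if
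$$A(\alpha)<A(\beta)+A(\beta')\quad\text{whenever }\alpha=\beta+\beta',\quad \beta,\beta'\neq0.$$
By repeated splitting, every class is a sum of primes whose values of $A$ add up to its own. Let $X_\alpha$ be the set of minimizers of $E$ in the class $\alpha$. We use three standard facts.

\begin{enumerate}
\item[(M1)] The members of $X_\alpha$ are smooth, harmonic and conformal \cite{helein,su}. Two harmonic maps that agree on an open set coincide \cite{sampson}. In normal coordinates at $u(0)$, a nonconstant member has the form $\mathrm{Re}(az^m)+O(|z|^{m+1})$, with $m\ge1$ and $0\ne a\in\C^4$ \cite{gor}.

\item[(M2)] If $\alpha$ is prime, there is a nonempty $C^\infty$-compact set $K_\alpha\subset X_\alpha$ such that $X_\alpha$ consists of the maps $v\circ\gamma$ with $v\in K_\alpha$ and $\gamma$ a M\"obius transformation.
\end{enumerate}

We recall why (M2) holds. By the bubbling theorem \cite{su,dk}, a minimizing sequence has a subsequence with a weak limit $u$, whose energy measures converge to a measure dominating $\frac12|du|^2+\sum_iA(\beta_i)\delta_{z_i}$, where $\alpha=[u]+\sum_i\beta_i$. Primality leaves only one nonzero class in this sum. So either the convergence is strong or the limit measure is a point mass. The latter is excluded if we first reparametrize so that each energy measure has its centre of mass at the centre of $S^2\subset\R^3$ \cite{hersch}. Let $K_\alpha$ be the set of minimizers normalized in this way. It is compact in $W^{1,2}$, and hence in $C^\infty$ by the small energy estimate of \cite{su}.

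A divergent sequence of M\"obius maps has a subsequence that converges to a constant away from one point. This gives the third fact. For $a\in S^2$, take a stereographic coordinate $z$ centred at $a$ and set
$$\Pi_a(u)=\int_{|z|<1}|z|^{-1}|du|^2 .$$

\begin{enumerate}
\item[(M3)] If $\alpha$ is prime, every sequence $u_k=v_k\circ\gamma_k$ in $X_\alpha$ has a subsequence that converges in $C^\infty$ or \emph{degenerates} at some point $z_*$. Degeneration means that $\gamma_k$ and $u_k$ converge to constants in $C^\infty_{\rm loc}(S^2\setminus\{z_*\})$. In that case all the energy concentrates at $z_*$, so $\Pi_{z_*}(u_k)\to\infty$.
\end{enumerate}

In particular $X_\alpha$ is locally compact, and its $L^2$ and $C^\infty$ topologies agree.

\subsection{Four-Manifolds}

Let $b^+$ and $b^-$ be the positive and negative indices of the intersection form of an oriented four-manifold. The signature is $b^+-b^-$.

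\begin{enumerate}
\item[(T1)] In a closed symplectic four-manifold with $b^+\ge2$, every smoothly embedded sphere with nonzero real homology class has negative self-intersection. Indeed, the Seiberg--Witten invariant is nonzero \cite{taubes}, whereas an essential sphere of nonnegative square makes it vanish \cite{fs}.
\item[(T2)] A closed simply connected smooth four-manifold with odd indefinite intersection form is homeomorphic to $b^+\CP\#\,b^-\overline{\CP}$ \cite{freedman}.
\item[(T3)] There are simply connected complex projective surfaces of arbitrarily large signature. The signature equals $(c_1^2-2c_2)/3$, and the slopes $c_1^2/c_2$ of such surfaces are dense in $[2,3]$ \cite{ru}.
\end{enumerate}

\section{The Distributed Algorithm and Its Traps}

Let $\psi$ be smooth or equal to $d^2$. We consider the following scheme of the type proposed in \cite{shah}. At time $k$, each node $i$ performs three steps.

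\begin{enumerate}
\item[(S1)] It computes $\grad_{x^i}\varphi(\x_k)$ from the states of its neighbours. For $\psi=d^2$ this is $-2\sum_jq_{ij}\Exp^{-1}_{x^i_k}x^j_k$, with a minimizing geodesic chosen for each edge.
\item[(S2)] It forms an estimate $p_k^i$ of the gradient of the objective, by any rule.
\item[(S3)] It moves to $x^i_{k+1}=\Exp_{x^i_k}\big(-\epsilon\grad_{x^i}\varphi(\x_k)-a_kp^i_k\big)$.
\end{enumerate}

Since $\M$ is compact, $\varphi$ is semiconcave. That is, for some $\mu>0$,
\begin{equation}\label{descent}
\varphi(\Exp_\x\mathbf s)\le\varphi(\x)+\langle\grad\varphi(\x),\mathbf s\rangle+\tfrac\mu2\|\mathbf s\|^2 .
\end{equation}

\begin{lem}\label{stuck}
Suppose that the network has a trap. There are $c>0$ and a nonempty open set of initial conditions from which $\varphi(\x_k)\ge c$ for all $k$, whenever $0<\epsilon\le1/\mu$ and $\sum_ka_k^2\|\mathbf p_k\|^2\le c\epsilon$.
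\end{lem}

\begin{proof}
Let $Z$ be the trap. Choose a neighbourhood $U$ and $0<c\le\varphi(Z)$ with $\varphi\ge\varphi(Z)$ on $U$ and $\varphi\ge\varphi(Z)+2c$ on $\partial U$. Start in $U\cap\{\varphi<\varphi(Z)+c\}$. Completing the square in (\ref{descent}) gives $\varphi\le\varphi(\x_k)+a_k^2\|\mathbf p_k\|^2/(2\epsilon)$ along the whole $k$th geodesic step. So the path never reaches $\partial U$.
\end{proof}

A benign coupling behaves differently. Take $\mathbf p_k=0$, and after each step move every node to a uniformly random point within a fixed distance, however small. By compactness, for each $\eta>0$ there is $c>0$ such that on $\{\varphi\ge\eta\}$ this move lowers $\varphi$ by $c$ with probability at least $c$. Hence $\liminf_k\varphi(\x_k)=0$ almost surely, from every initial condition.

\section{Analysis of the Local Minima}

In this section $\M$ is a closed oriented simply connected four-manifold, and $\psi$ is a coupling \emph{with no trap on any network}. Energies are computed in the metric associated with $\psi$.

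\subsection{A Minimum Principle}

Fix primes $\alpha_1,\dots,\alpha_k$, $k\ge1$, and let $X=X_{\alpha_1}\times\dots\times X_{\alpha_k}$. A \emph{test function} is a function
\begin{equation}\label{test}
h(\uu)=\sum_j\int\omega_j\,|du_j|^2+\sum_{i,j}\iint\kappa_{ij}(z,z')\,\psi\big(u_i(z),u_j(z')\big)\,dz\,dz',
\end{equation}
where $\omega_j$ and $\kappa_{ij}$ are continuous, $\kappa_{ij}\ge0$, and $dz$ is spherical area. The $\omega_j$ may have either sign. They describe small changes in the weights of a grid, while the $\kappa_{ij}$ describe extra links.

\begin{lem}\label{principle}
No test function has a pit in $X$.
\end{lem}

\begin{proof}
See Appendix I.
\end{proof}

Call a closed set $Y\subset X$ \emph{pit-free} if no test function, restricted to $Y$, has a pit. Let $\Cc(Y)$ be the convex cone of locally uniform limits on $Y$ of test functions.

\begin{lem}\label{rules}
Let $Y$ be pit-free.
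\begin{enumerate}
\item[(a)] No member of $\Cc(Y)$ has a pit.
\item[(b)] The zero set of a nonnegative member of $\Cc(Y)$ is pit-free.
\item[(c)] $\Cc(Y)$ contains the value on $|du_j|^2$ of any real distribution. It contains $\int\psi(u_i(z),u_j(z'))\,d\pi$ for every finite positive measure $\pi$ on $S^2\times S^2$.
\item[(d)] If $u_i(z)=u_j(z')$ throughout $Y$, then $\Cc(Y)$ contains $|du_i(\xi)-du_j(\xi')|^2$ for all tangent vectors $\xi$ at $z$ and $\xi'$ at $z'$.
\end{enumerate}
\end{lem}

\begin{proof}
Inequality (\ref{pit}) survives small uniform perturbations on $\overline U$, which proves (a). For (b), let $Y_0$ be the zero set of $h_0\ge0$, and suppose that a test function $h$ has a pit $Z$ in $Y_0$. Choose a relatively compact neighbourhood $U$ of $Z$ in $Y$ with $h>h(Z)$ on $Y_0\cap\partial U$. For large $\Lambda$ we have $h+\Lambda h_0>h(Z)$ on all of $\partial U$, contrary to (a). Part (c) follows by mollification, since compact subsets of $X$ are bounded in $C^\infty$. The function in (d) is the locally uniform limit of $t^{-2}\psi(u_i(z+t\xi),u_j(z'+t\xi'))$ as $t\to0$.
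\end{proof}

In particular, imposing a coincidence $u_i(z)=u_j(z')$ keeps a set pit-free. The next lemma says that a penalty of higher order would stop a sphere from shrinking.

\begin{lem}\label{scaling}
Let $Y$ be pit-free and put $\Pi=\sum_j\Pi_0(u_j)$. Let $\ell,P\ge0$ satisfy $-\ell,P\in\Cc(Y)$. Suppose that every set $\{\Pi\le C,\ \ell\ge c\}$ is compact, and that along some sequence in $Y$,
$$0<\ell\to0,\qquad \Pi=O(\ell),\qquad P=o(\ell).$$
Then $P$ vanishes somewhere on $Y$.
\end{lem}

\begin{proof}
Suppose that $P>0$ on $Y$. Choose $\delta>0$ with $\delta\Pi\le\ell/2$ along the sequence. Then choose $\Lambda>0$ with $\Lambda P\ge1$ on the compact set $\{\delta\Pi\le1,\ \ell\ge1\}$. The function
$$h=\Lambda P+\delta\Pi-\ell\in\Cc(Y)$$
is nonnegative on $\{\ell=1\}$. At a late term of the sequence, $\ell<1$ and $h$ takes a negative value $-c$. On $\{\ell\le1,\ h\le-c\}$ we have $\delta\Pi\le1$ and $\ell\ge c$, so this set is compact. The minimizers of $h$ on $\{\ell\le1\}$ thus form a nonempty compact subset of $\{\ell<1\}$. This is a pit, a contradiction.
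\end{proof}

\subsection{Intersections of the Spheres}

\begin{lem}\label{embedded}
If $\alpha$ is prime, every member of $X_\alpha$ is an embedding.
\end{lem}

\begin{proof}
We first exclude branch points. Let $Y_m\subset X_\alpha$ consist of the maps whose derivatives of orders $1,\dots,m-1$ vanish at $0$. In the flat coordinate $z$, put $\ell_m(u)=(\Delta^{m-1}|du|^2)(0)$. By (M1), a member of $Y_m$ has the form $\mathrm{Re}(az^m)+O(|z|^{m+1})$, possibly with $a=0$, and $\ell_m$ is a fixed positive multiple of $|a|^2$. So $Y_{m+1}$ is the zero set of $\ell_m\ge0$ in $Y_m$. By Lemma \ref{rules} and induction, every $Y_m$ is pit-free.

Suppose that some $u$ has a branch point. After reparametrization, $u\in Y_m$ and $\ell_m(u)>0$ for some $m\ge2$. On $Y_m$ take $\ell=\ell_m$ and
$$P(v)=\int_{|z|<1}\psi\big(v(z),v(e^{2\pi i/m}z)\big)\,dz .$$
A degenerating sequence with $\Pi_0$ bounded has $z_*\ne0$, so $\ell\to0$ along it. This gives the compactness required in Lemma \ref{scaling}. For the maps $u(\lambda z)$ with $\lambda\to0$,
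$$\ell=\lambda^{2m}\ell(u),\qquad \Pi=O(\lambda^{2m}),\qquad P=O(\lambda^{2m+2}).$$
Hence $P(v)=0$ for some $v\in X_\alpha$. By unique continuation, $v$ is invariant under the rotation on all of $S^2$. So $v(z)=\tilde v(z^m)$ for a continuous map $\tilde v$ of energy $A(\alpha)/m$, and $\alpha=m[\tilde v]$. This contradicts primality.

Thus $K_\alpha$ is a compact family of immersions, and distinct points with the same image under a member of $K_\alpha$ are uniformly far apart. If some member is not injective, the pit-free set $Y=\{u:u(0)=u(\infty)\}$ is nonempty. Take a sequence $v_k\circ\gamma_k$ in $Y$ with $\Pi_0+\Pi_\infty$ bounded. If it degenerated, we would have $z_*\ne0,\infty$, so $\gamma_k(0)$ and $\gamma_k(\infty)$ would approach each other. That is impossible. Hence $\Pi_0+\Pi_\infty$ has compact sublevel sets in $Y$, and so has a pit. This is a contradiction.
\end{proof}

\begin{lem}\label{pairs}
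Let $\alpha_1\ne\pm\alpha_2$ be primes and let $u_j\in X_{\alpha_j}$. The two spheres are disjoint or meet transversally at exactly one point.
\end{lem}

\begin{proof}
On $X=X_{\alpha_1}\times X_{\alpha_2}$ define
$$P(\uu)=\int_\R\psi\big(u_1(t),u_2(t)\big)\,e^{-t^2}dt .$$

\emph{Step 1: $P$ has no zero.} Suppose that the pit-free set $Y=\{P=0\}$ is nonempty. Its members are the pairs that agree on the circle $\R\cup\{\infty\}$.

For maps $a,b$ of the closed upper hemisphere with equal boundary values, let $(a,b)$ be the sphere equal to $a(z)$ above the circle and to $b(\bar z)$ below it. Its class $[a,b]$ satisfies $[a,b]+[b,b']=[a,b']$. For $\uu\in Y$ write $u_j=(a_j,b_j)$. Since $A$ has finite sublevel sets, there is $\eta>0$ with $A(\beta)+A(\beta')\ge A(\alpha_2)+2\eta$ for every splitting of $\alpha_2$ into nonzero classes.

We claim that $E(a_1)\ge\eta$. Otherwise one term in $\alpha_2=[a_2,a_1]+[a_1,b_2]$ is zero. Replacing $u_2(z)$ by $u_2(\bar z)$ and $\alpha_2$ by $-\alpha_2$ if necessary, we may assume that $[a_2,a_1]=0$. Then $(a_1,b_2)$ and $(a_2,b_1)$ represent $\alpha_2$ and $\alpha_1$. Their energies add up to $A(\alpha_1)+A(\alpha_2)$, so both are minimizers and hence harmonic. The first agrees with $u_1$ on a hemisphere, so it equals $u_1$. This contradicts $\alpha_1\ne\pm\alpha_2$. In the same way $E(b_1)\ge\eta$.

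Let $\omega$ be continuous, zero on the circle and positive elsewhere, and put $h=-\int\omega|du_1|^2<0$. If $u_1$ degenerates along a sequence in $Y$, the claim puts $z_*$ on the circle, so $h\to0$. If $u_1$ converges, then $u_2$ cannot degenerate, since the limit of $u_1$ would be constant on the circle. So every set $Y\cap\{h\le-c\}$ is compact and $h$ has a pit, a contradiction.

\emph{Step 2: transversality.} Suppose that two such spheres share a tangent line at a common point. After reparametrization they belong to
$$Y=\{u_1(0)=u_2(0),\ \partial u_1(0)=\partial u_2(0)\},$$
where $\partial$ is the derivative along the real axis. This set is pit-free by Lemma \ref{rules}. Put $\ell=|\partial u_1(0)|^2=|\partial u_2(0)|^2$. Conformality gives $-\ell\in\Cc(Y)$, and (M3) gives the compactness required in Lemma \ref{scaling}. For a fixed pair in $Y$ we have $d(u_1(t),u_2(t))\le Ct^2$ for all real $t$. So the pairs $\uu(\lambda z)$ satisfy
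$$\ell=\lambda^2\ell(\uu)>0,\qquad \Pi=O(\lambda^2),\qquad P=O(\lambda^4).$$
Lemma \ref{scaling} now contradicts Step 1. In dimension four, two planes with no common line are transversal.

\emph{Step 3: at most one point.} By Step 2, Lemma \ref{embedded} and the compactness of $K_{\alpha_1}\times K_{\alpha_2}$, distinct intersection points of any such pair are uniformly far apart in $\M$. If some pair meets twice, the pit-free set
$$\{u_1(0)=u_2(0),\ u_1(\infty)=u_2(\infty)\}$$
is nonempty. A sequence in it with $\sum_j(\Pi_0+\Pi_\infty)(u_j)$ bounded cannot degenerate, since the two intersection points would merge. So this function has a pit, a contradiction.
\end{proof}

Thus $\alpha_1\cdot\alpha_2\in\{0,\pm1\}$, and the spheres meet exactly when this number is nonzero. The \emph{intersection graph} of a set of primes, distinct up to sign, joins the pairs with nonzero product.

\begin{lem}\label{junction}
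Suppose that the intersection graph of $\alpha_1,\dots,\alpha_k$ is connected and that every vertex has degree at least two. Then there are spheres $u_j\in X_{\alpha_j}$ that all pass through one point.
\end{lem}

\begin{proof}
Call a point lying on at least two spheres of a tuple a \emph{junction}. Choose a tuple with the fewest junctions. If there is only one, we are done. Suppose that there are more. For each junction $p$ on the $j$th sphere, mark its preimage $z_{jp}$. Let $Y_1$ be the pit-free set of all tuples with the same coincidences $u_i(z_{ip})=u_j(z_{jp})$.

Distinct junctions stay uniformly far apart on $Y_1$. Otherwise we could pass to a limit of the unparametrized spheres, using the sets $K_{\alpha_j}$. By Lemma \ref{pairs} no new intersection appears in the limit, so the limit would have fewer junctions.

Consider three spheres of the chosen tuple through one junction. Their tangent planes are pairwise transversal in a four-dimensional space. So there are nonzero vectors $\xi_1,\xi_2,\xi_3$ at the three marked points whose images $e_1,e_2,e_3$ under the differentials sum to zero. Keep the $\xi_i$ fixed and regard the $e_i$ as functions on $Y_1$. By Lemma \ref{rules}(c),(d) and conformality,
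$$|e_1+e_2+e_3|^2=\sum_{i<j}|e_i+e_j|^2-\sum_i|e_i|^2\ \in\ \Cc(Y_1).$$
Imposing $e_1+e_2+e_3=0$ for every such triple therefore gives a nonempty pit-free set $Y\subset Y_1$. Transversality is uniform, by compactness. Projecting the relation onto the orthogonal complement of each plane shows that $|e_1|,|e_2|,|e_3|$ are uniformly comparable on $Y$.

Let $h=\sum_{j,p}\Pi_{z_{jp}}(u_j)$, and take a sequence in $Y$ on which $h$ is bounded. No sphere degenerates at one of its marked points. A sphere with two or more marked points cannot degenerate at all, since two junctions would merge. Pass to a subsequence on which these spheres converge. The limits are immersions, so their differentials at the marked points are bounded below.

Now consider a sphere with just one marked point, over the junction $p$. Its degree is at least two, so at least three spheres pass through $p$. One of them carries another junction, since the graph is connected and $p$ is not the only junction. By comparability, the differential of our sphere at its marked point is bounded below. So it cannot degenerate either. Hence $h$ has compact sublevel sets in $Y$ and has a pit, a contradiction.
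\end{proof}

\begin{lem}\label{basis}
There is a basis $\alpha_1,\dots,\alpha_b$ of $H_2(\M;\R)$, consisting of primes, with the following property. If spheres $u_i\in X_{\alpha_i}$, $i\in I$, pass through one point, then the numbers $\alpha_i\cdot\alpha_j$, for distinct $i,j\in I$, are all equal.
\end{lem}

\begin{proof}
We may assume that $H_2\ne0$. The primes span, so some of them form a basis. Any prime that differs from these up to sign has products in $\{0,\pm1\}$ with them. As the intersection form is nondegenerate, there are only finitely many primes.

The convex hull of the points $\alpha/A(\alpha)$, with $\alpha$ prime, is therefore a polytope with $0$ in its interior. Choose a facet. It gives a linear functional $\xi$ with $\xi(\alpha)\le A(\alpha)$ for all primes, and hence for all classes, with equality on a basis of primes $\alpha_1,\dots,\alpha_b$. Consequently
\begin{equation}\label{add}
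A(\alpha_i+\alpha_j)=A(\alpha_i)+A(\alpha_j).
\end{equation}

Let the spheres $u_i$, $i\in I$, pass through $p$, where $|I|\ge2$. Let $F_i:\C\to T_p\M$ be an oriented linear isometry onto the tangent plane of $u_i$. For $i\ne j$ write $F_i^*F_jz=\mu z+\nu\bar z$. We claim that $\nu=0$. If not, rotate $F_j$ so that $\nu>0$. On $[0,T]\times S^1$ consider the harmonic map
$$v(t,\theta)=\frac{\sinh(T-t)}{\sinh T}\,F_i(e^{i\theta})+\frac{\sinh t}{\sinh T}\,F_j(e^{-i\theta}).$$
This annulus has the same oriented boundary as the two unit discs. Integration by parts gives its energy as $2\pi(\cosh T-\nu)/\sinh T$, which is less than $2\pi$ for large $T$. Its area is then also less than $2\pi$.

In normal coordinates at $p$, remove a disc of radius $r$ from each of the two spheres and insert the annulus $rv$. Join the boundaries by strips of area $O(r^3)$. The result is a Lipschitz sphere in the class $\alpha_i+\alpha_j$, of area at most $A(\alpha_i)+A(\alpha_j)-cr^2+O(r^3)$. For small $r$ this contradicts (\ref{add}).

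The map $F:\C^I\to T_p\M$, $F(z)=\sum_iF_iz_i$, is onto, and we have shown that $F^*F$ is complex linear. Hence $\ker F$ is a complex subspace. So $T_p\M$ inherits a complex structure in which all the oriented tangent planes are complex lines. All their intersections have the same sign.
\end{proof}

\subsection{The Obstruction}

\begin{thm}\label{structure}
Let $\M$ be a closed oriented simply connected smooth four-manifold. Suppose that some coupling has no trap on any network. Then $H_2(\M;\Z)$ is generated by finitely many smoothly embedded spheres with nonzero classes, any two of which are disjoint or meet transversally at one point. If $b^+>b^-$, at least one of these spheres has nonnegative self-intersection.
\end{thm}

\begin{proof}
Take one minimizing sphere for each pair $\pm\alpha$ of primes. There are finitely many, by the proof of Lemma \ref{basis}. Lemmas \ref{embedded} and \ref{pairs} give the first assertion.

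Suppose that every prime satisfies $\alpha\cdot\alpha\le-1$, and use the basis of Lemma \ref{basis}. We show by induction on $|I|$ that the span of $\{\alpha_i\}_{i\in I}$ contains a negative semidefinite subspace of dimension at least $|I|/2$.

If the intersection graph on $I$ is disconnected, add the subspaces obtained from its components, which are mutually orthogonal. If some vertex $i$ has degree at most one, delete it and its neighbour, if any. The class $\alpha_i$ is orthogonal to all remaining classes, so we can add it to their subspace.

Otherwise $|I|\ge3$, and Lemmas \ref{junction} and \ref{basis} show that all products of distinct classes have one value $e=\pm1$. Then
$$\Big(\sum_it_i\alpha_i\Big)^2=e\Big(\sum_it_i\Big)^2+\sum_i(\alpha_i\cdot\alpha_i-e)\,t_i^2 .$$
This is nonpositive on the hyperplane $\sum_it_i=0$, whose dimension is $|I|-1\ge|I|/2$. The induction is complete.

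Applied to the whole basis, the claim gives $b^-\ge(b^++b^-)/2$, that is, $b^+\le b^-$.
\end{proof}

\section{Examples}

\subsection{Connected Sums of Projective Planes}

Here $\psi=d^2$. Given a configuration, choose a minimizing geodesic $c_{ij}:[0,1]\to\M$ for each edge with $x^i\ne x^j$. We call these curves the \emph{arcs} of the configuration.

\begin{lem}\label{variation}
Let $\x$ be a local minimum of $\varphi$. Let $L=V_0+\sum_{a\ge1}V_a^2$, where the $V_a$ are finitely many smooth vector fields defined near the arcs. Suppose that $Lg\le0$ there. Then along every arc $c$ we have $(Lg)(\dot c,\dot c)=0$, and $(V_ag)(\dot c,\dot c)$ is constant for each $a\ge1$.
\end{lem}

\begin{proof}
Let $\phi_\tau$ be the flow of a field $V$, and put $G(\tau)=\sum q_{ij}\,\mathrm{Length}(\phi_\tau c_{ij})^2$. For small $\tau$ we have $G(\tau)\ge\varphi(\phi_\tau\x)\ge G(0)$. The squared length of a curve on $[0,1]$ is the integral of its squared speed minus the variance of its speed. Each arc has constant nonzero speed, so
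\begin{align*}
0=G'(0)&=\sum q_{ij}\int_0^1(Vg)(\dot c_{ij},\dot c_{ij}),\\
0\le G''(0)&=\sum q_{ij}\Big[\int_0^1(V^2g)(\dot c_{ij},\dot c_{ij})-\frac{\mathrm{Var}\big((Vg)(\dot c_{ij},\dot c_{ij})\big)}{2|\dot c_{ij}|^2}\Big].
\end{align*}
Add the first relation for $V_0$ to the second for each $V_a$. The total is nonnegative and is a sum of nonpositive terms, so every term vanishes.
\end{proof}

\begin{lem}\label{model}
For all integers $a,b\ge0$, the manifold $a\CP\#\,b\overline{\CP}$ has a smooth metric $g$ and a compact region $\Omega$ with the following properties. The region contains an embedded disc $B$, whose induced metric is that of the Euclidean unit disc, and disjoint embedded spheres $\Sigma_1,\dots,\Sigma_{a+b}$, each meeting $B$ in one point. There are operators $L_1$ on $\M$ and $L_2$ near $\Omega$, of the form in Lemma \ref{variation}, such that:
\begin{enumerate}
\item[(a)] $L_1g\le0$, and $L_1g$ is negative definite outside $\Omega$;
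\item[(b)] $L_2g\le0$, and $L_2g$ is negative definite on $\Omega\setminus(B\cup\bigcup_j\Sigma_j)$;
\item[(c)] the fields $V_a$, $a\ge1$, of $L_2$ are tangent to each $\Sigma_j$ and conformal on it, and their conformal factors separate the points of $\Sigma_j\setminus B$.
\end{enumerate}
\end{lem}

\begin{proof}
See Appendix II.
\end{proof}

\begin{thm}\label{positive}
Every manifold $a\CP\#\,b\overline{\CP}$ has a smooth metric whose squared distance is benign.
\end{thm}

\begin{proof}
Use the metric of Lemma \ref{model}, and let $\x$ be a local minimum on some network. Lemma \ref{variation} applied to $L_1$ puts all arcs in $\Omega$. Applied to $L_2$, it puts them in $B\cup\bigcup_j\Sigma_j$. An arc that meets $\Sigma_j\setminus B$ lies in that set for an interval of time. On that interval all the conformal factors in (c) are constant, which is impossible for a curve of nonzero speed.

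So all arcs lie in $B$. If there is any arc, then all nodes lie in $B$, because the network is connected. A homothety of $B$ with ratio slightly below one then shortens every arc and lowers $\varphi$. Hence there are no arcs, and $\x$ is a consensus.
\end{proof}

\subsection{Algebraic Surfaces of Positive Signature}

\begin{thm}\label{main}
\emph{(a)} Let $\M$ be a closed simply connected symplectic four-manifold with $b^+>b^-$ and $b^+\ge2$. Then every coupling on $\M$ has a trap on some network.

\emph{(b)} There are closed simply connected smooth four-manifolds $\M$ and $\M'$ that are homeomorphic, such that $\M'$ has a metric with benign squared distance, while every coupling on $\M$ has a trap on some network. Such pairs occur in infinitely many homeomorphism types.
\end{thm}

\begin{proof}
If a coupling had no traps, Theorem \ref{structure} would give an embedded sphere with nonzero class and nonnegative self-intersection. This contradicts (T1) and proves (a).

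For (b), take a simply connected projective surface of signature at least two, and let $\M$ be its blow-up at one point. Then $\M$ is K\"ahler and satisfies the hypotheses of (a). Its intersection form is odd and indefinite. By (T2) it is homeomorphic to $\M'=b^+\CP\#\,b^-\overline{\CP}$, to which Theorem \ref{positive} applies. By (T3) the signature can be arbitrarily large.
\end{proof}

By Lemma \ref{stuck}, for every metric on these surfaces there is a network on which the scheme (S1)--(S3), with small enough steps, fails to reach consensus from an open set of initial conditions.

\section*{Appendix I: Proof of Lemma \ref{principle}}

Suppose that a test function $h$ has a pit $Z\subset X$. We construct a network with a trap. Formula (\ref{test}) defines $h$ on all $W^{1,2}$ tuples. For such a tuple let $E(\vv)=\sum_jE(v_j)$, and let $\rho(\vv)$ be its $L^2$ distance to $Z$. Put $e_0=\sum_jA(\alpha_j)$.\\

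\emph{Step 1: a barrier in the continuum.} If $\rho(\vv_m)\to0$ and $\limsup E(\vv_m)\le e_0$, a subsequence converges weakly to a point of $Z$ with convergence of the energies, and hence strongly. So there is $r>0$ such that $\rho(\vv)\le r$ and $E(\vv)\le e_0+r$ imply $[v_j]=\alpha_j$ for all $j$. On $\{\rho\le r\}$ we therefore have $E\ge e_0$, with equality only in $X$. In particular this set contains no constant tuple. Since the $L^2$ and $C^\infty$ topologies agree on $X$, we may shrink $r$ so that $h>h(Z)$ on $X\cap\{\rho=r\}$.

We claim that for all small $\delta>0$,
\begin{equation}\label{barrier}
\inf_{\rho=r}\,(E+\delta h)>e_0+\delta h(Z).
\end{equation}
Otherwise, along a sequence $\delta\to0$, there are $\vv_\delta$ with $\rho(\vv_\delta)=r$ and
$$E(\vv_\delta)+\delta h(\vv_\delta)\le e_0+\delta h(Z)+\delta^2 .$$
Since $E(\vv_\delta)\ge e_0$ and $|h|\le C(1+E)$, we get $h(\vv_\delta)\le h(Z)+\delta$ and $E(\vv_\delta)\to e_0$. A weak limit $\vv$ has $\rho(\vv)=r$ and $E(\vv)\le e_0$. Hence $\vv\in X$ and the convergence is strong. Then $h(\vv)\le h(Z)$, a contradiction.

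Fix $\delta$ so that (\ref{barrier}) holds and all the functions $w_j=\frac12+\delta\omega_j$ are positive.\\

\emph{Step 2: the network.} Identify $S^2$ conformally with the surface of the unit cube. A uniformizing coordinate at a corner is $z^{4/3}$, so smooth maps on $S^2$ are $C^1$ on each closed face. Weighted Dirichlet integrals are unchanged by this identification.

Divide each face into squares of side $1/m$. The nodes are $k$ copies of the vertices of this grid. The \emph{cell} of a vertex is the set of points nearest to it. We identify a configuration with the tuple of maps that are constant on cells, so that $\rho$ is a continuous function of the configuration. Assign three kinds of weights, adding them when they fall on the same pair of nodes.
\begin{enumerate}
\item[(i)] A grid edge in the $j$th copy gets the value of $w_j$ at its midpoint.
\item[(ii)] A pair of distinct nodes in copies $i$ and $j$ gets, for each of its two orderings, $\delta$ times the integral of $\kappa_{ij}$ over the product of their cells.
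\item[(iii)] The $k$ copies are joined by $k-1$ edges of weight $1/m$.
\end{enumerate}
Let $\varphi_m$ be the potential of this connected network. Its part (ii) equals $\delta$ times the second sum in (\ref{test}), which is continuous under convergence in measure. Its part (iii) is $O(1/m)$. If $\x_m$ is obtained by sampling a fixed $\uu\in Z$ at the vertices, convergence of Riemann sums gives
\begin{equation}\label{upper}
\rho(\x_m)\to0,\qquad \varphi_m(\x_m)\to e_0+\delta h(Z).
\end{equation}

\emph{Step 3: the lower bound.} Take configurations $\mathbf y_m$ with $\rho(\mathbf y_m)=r$ and $\varphi_m(\mathbf y_m)$ bounded. In the ambient Euclidean space, $\psi(x,y)\ge c|x-y|^2$, and $\psi(x,y)/|x-y|^2\to1$ as $|x-y|\to0$. Cut each square into two right triangles and let $\vv_m$ be the piecewise affine interpolant. Then $\int|d\vv_m|^2$ is the sum of $|x-y|^2$ over the images of the grid edges, so it is bounded.

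Along a subsequence, $\vv_m$ converges weakly in $W^{1,2}$ and strongly in $L^2$ to some $\vv$. The piecewise constant maps have the same $L^2$ limit. So $\vv$ takes values in $\M$ and $\rho(\vv)=r$.

Call a triangle good if both its legs have images of length at most $m^{-1/2}$. Only $O(m)$ triangles are not good, and their total area is $O(1/m)$. So $d\vv_m$, set to zero on these triangles, still converges weakly to $d\vv$. Part (i) of $\varphi_m$ is at least $(1-o(1))\sum_j\int_{\rm good}w_j|dv_{m,j}|^2$. By weak lower semicontinuity,
\begin{equation}\label{lower}
\liminf_m\varphi_m(\mathbf y_m)\ge E(\vv)+\delta h(\vv).
\end{equation}

By (\ref{barrier}), (\ref{upper}) and (\ref{lower}), for large $m$ all minimizers of $\varphi_m$ on the compact set $\{\rho\le r\}$ lie in the open set $\{\rho<r\}$. They form a pit containing no consensus. This is a trap, contrary to the assumption of Section 4. \qed

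\section*{Appendix II: Proof of Lemma \ref{model}}

Write $y=(s,t)\in\C^2$ and $S^4=\C^2\cup\{\infty\}$. Choose distinct points $(s_j,0)$, $1\le j\le a+b$, with $|s_j|<1/2$. Put $\zeta_j=\overline{s-s_j}$ for $j\le a$ and $\zeta_j=s-s_j$ for $j>a$. Blow up the $j$th point in the complex coordinates $(\zeta_j,t)$. The first $a$ of these charts reverse orientation, so the result is $a\CP\#\,b\overline{\CP}$.

Let $\Sigma_j$ be the exceptional spheres, let $\Omega=\{|y|\le1\}$, and let $B$ be the part in $\Omega$ of the proper transform of the plane $t=0$. Then $\Omega\cap\{t=0\}=B\cup\bigcup_j\Sigma_j$. We choose five small constants in the order $\delta,\rho,\eta,\nu,\sigma$.\\

\emph{Step 1: a tensor adapted to dilations of $t$.} The functions
$$r_0=\frac{|t|^2}{1+|t|^2},\qquad r_j=\frac{|t|^2}{|\zeta_j|^2+|t|^2}\quad(j\ge1)$$
are smooth on the blown-up $\C^2$. Put $R=\delta\sum_{j\ge0}r_j$, with $\delta$ so small that $R\le1/2$, and
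$$g_0=(1+R)|ds|^2+(1-R)|dt|^2 .$$
This tensor is smooth. It is positive definite except on the spheres $\Sigma_j$, where its kernel is $T\Sigma_j$.

Let $D$ generate the flow $(s,t)\mapsto(s,e^\tau t)$, which lifts smoothly to the blow-up. Put $L_0=D^2-2D$. Each $r=r_j$ satisfies $Dr=2r(1-r)$, so
$$(D^2-2D)r=-8r^2(1-r),\qquad (D^2+2D)r=8r(1-r)^2 .$$
Since $D|ds|^2=0$ and $D|dt|^2=2|dt|^2$, it follows that
\begin{equation}\label{L0}
L_0g_0=-8\delta\sum_{j\ge0}\Big(r_j^2(1-r_j)|ds|^2+r_j(1-r_j)^2|dt|^2\Big).
\end{equation}
This is negative definite wherever $t\ne0$.\\

\emph{Step 2: a drift near each sphere.} Fix $j\ge1$ and write $\zeta=\zeta_j$, $r=r_j$, $z=\zeta/t$ and $w=1/z$. The map $z$ extends smoothly across $\Sigma_j$ and identifies it with $S^2$. We work in the blown-up bidisc $Q=\{|\zeta|,|t|\le\rho\}$. For small $\rho$ these bidiscs are disjoint and lie in the interior of $\Omega$. Put
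$$N=r^2|ds|^2+r|dt|^2 .$$
We prove inequalities off $\Sigma_j$; they extend to it by continuity.

Let $\beta=\beta_1(|\zeta|)\beta_1(|t|)$ be a cutoff supported in the interior of $Q$ and equal to one for $|\zeta|,|t|\le\rho/2$. Let $\chi=\chi(r)$ be a cutoff equal to zero for $r\le1/3$ and to one for $r\ge2/3$. Let $H$ generate the dilations of $(\zeta,t)$, and put $W=\beta\chi H$. By homogeneity, $|Wg_0|\le C|dy|^2$. There are three cases.
\begin{enumerate}
\item[(i)] If $r<1/3$, then $W=0$, and (\ref{L0}) gives $L_0g_0\le-cN$.
\item[(ii)] If $r>2/3$ and $|t|<\rho/2$, then $W=H$. Since $Hr_j=0$, we have $HR=O(\rho)$. So $Wg_0=2g_0+(HR)(|ds|^2-|dt|^2)\ge\frac12|dy|^2$ for small $\rho$.
\item[(iii)] Otherwise $1/3\le r\le2/3$ or $|t|\ge\rho/2$. Then the term $j$ or the term $0$ in (\ref{L0}) gives $L_0g_0\le-c|dy|^2$.
\end{enumerate}
Hence $(L_0-\eta W)g_0\le-cN$ on $Q$ for small $\eta>0$.\\

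\emph{Step 3: translations of the sphere.} For $e\in\{1,i\}$ let $T_e$ be the real vector field
$$\dot\zeta=\chi\,e\,t,\qquad \dot t=-(1-\chi)\,e\,t^2/\zeta .$$
It satisfies $\dot z=e$. It is smooth on the blow-up and tangent to $\Sigma_j$: the first part is $\chi$ times a complex linear field, and the second reads $\dot w=-(1-\chi)ew^2$ in the chart $(\zeta,w)$.

For $V=\beta T_e$ we claim that $|V^2g_0|\le CN$. Where $r\ge1/3$, this holds because the Euclidean derivatives of order $m$ of $V$ and $g_0$ are $O(|(\zeta,t)|^{1-m})$ and $O(|(\zeta,t)|^{-m})$. Where $r<1/3$, the quantities $r$ and $|w|^2$ are comparable, and
\begin{gather*}
Vs=0,\qquad VR=O(|w|^3),\qquad V^2R=O(|w|^4),\\
|d(V^mt)|\le C\big(|w|^m|dt|+|w|^{m+1}|ds|\big)\quad(m=1,2).
\end{gather*}
The claim follows on inserting these bounds in
$$V^2g_0=(V^2R)(|ds|^2-|dt|^2)-4(VR)\langle dVt,dt\rangle+2(1-R)\big(|dVt|^2+\langle dV^2t,dt\rangle\big).$$
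So for small $\nu>0$ the operator
$$L_2=L_0-\eta W+(\nu\beta T_1)^2+(\nu\beta T_i)^2$$
satisfies $L_2g_0\le-cN$ on $Q$. We make this change in every bidisc and put $L_2=L_0$ elsewhere.\\

\emph{Step 4: giving the sphere positive size.} Let
$$g_\nu=\frac{|dz|^2}{(\nu^2+|z|^2)^2}=\frac{|dw|^2}{(1+\nu^2|w|^2)^2},\qquad g=g_0+\sigma\beta g_\nu\ \text{ on }Q,$$
and let $g=g_0$ outside the bidiscs. This is a smooth Riemannian metric for every $\sigma>0$.

Under $z$, the field $W$ projects to zero, $T_e$ to a translation, and $D$ to minus the dilation field. With $\tau=\nu^2/(\nu^2+|z|^2)$, direct computation gives
$$\nu^2(T_1^2+T_i^2)g_\nu=(16\tau-24\tau^2)g_\nu=-L_0g_\nu .$$
Hence $L_2(\beta g_\nu)=0$ for $|\zeta|,|t|<\rho/2$.

The rest of $Q$ is compact and avoids $\Sigma_j$. There we claim that $|L_2(\beta g_\nu)|\le CN$. This needs checking only near $t=0$. There $W=0$, the cutoff $\beta$ depends only on $\zeta$, and $N$ is comparable to $|w|^2|dw|^2+|w|^4|d\zeta|^2$. Since $L_0|dw|^2=0$, we have $L_0(\beta g_\nu)=O(|w|^2)|dw|^2$. The fields $V=\beta T_e$ satisfy $V\zeta=0$ and $Vw=-\beta ew^2$, so the computation of Step 3, with $w$ in place of $t$, gives $|V^2(\beta g_\nu)|\le CN$.

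For small $\sigma$ we conclude that $L_2g\le-cN$ on $Q$. Together with (\ref{L0}), this proves (b).

The metric induced on $\Sigma_j$ is $\sigma g_\nu$, and $\Sigma_j\setminus B=\{z\ne\infty\}$. On this set,
$$Dg_\nu=(2-4\tau)g_\nu,\qquad T_eg_\nu=-\frac{4\,\mathrm{Re}(\bar ez)}{\nu^2+|z|^2}\,g_\nu .$$
The first factor determines $|z|$, and the other two then determine $z$. This proves (c).\\

\emph{Step 5: closing up at infinity.} Cut off $R$ between $|y|=3/2$ and $|y|=2$, so that $g$ is Euclidean for $|y|\ge2$. If $\delta$ was chosen small enough, $|y|^2$ has positive definite Hessian on $1\le|y|\le2$. Let $\vartheta$ be smooth and nondecreasing, zero exactly on $(-\infty,1]$ and equal to one on $[2,\infty)$. Put
$$V_0=-\tfrac12\,\vartheta(|y|)\grad|y|^2 .$$
Then $V_0=0$ on $\Omega$, and $V_0g$ is negative definite for $1<|y|\le2$.

For $|y|\ge2$ use the coordinate $x=y/|y|^2\in\R^4$. In it $V_0$ generates the dilations of $x$, and the Euclidean metric is $|x|^{-4}|dx|^2$. Let $\theta$ be a cutoff equal to one near $0$ and supported in $|x|<1/2$. For small $\lambda>0$ define
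$$g=\frac{|dx|^2}{(\lambda^2\theta+|x|^2)^2}\quad\text{on }|x|\le\tfrac12,\qquad L_1=V_0+\frac{\lambda^2}2\sum_{m=1}^4\Big(\theta\frac\partial{\partial x_m}\Big)^2 .$$
Both extend smoothly across $x=0$. On a neighbourhood of $0$ where $\theta=1$, put $\tau=\lambda^2/(\lambda^2+|x|^2)$. There
$$L_1g=(-2+8\tau-12\tau^2)\,g\le-\tfrac23g .$$
On the rest of $\{|x|\le1/2\}$, the tensor $L_1g$ converges uniformly to $-2|x|^{-4}|dx|^2$ as $\lambda\to0$. This proves (a). \qed

\end{document}
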